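# Local Denoisers Can Cross a Divergence of the Markov Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Liu, Zhang and Gao assign two data distributions to one phase when local dynamics can travel between them in both directions along the same path. They derive such dynamics from exponential decay of the conditional mutual information (CMI), and interpret long-range CMI as a transition where local denoisers fail. We show that this converse is false for standard pixel-wise Gaussian noise.

First, we give a Gaussian Markov field on $L$ pixels whose CMI, at noise amplitude about $1/L$, is at least one bit at every distance. A stochastic differential equation of range two, with bounded coefficients, nevertheless retraces its entire noise path exactly. Second, at constant noise, we construct two binary distributions with long-range correlations and a CMI peak in a prescribed window. For regions of constant size, their CMIs agree up to a negligible error at all distances from $O(\log^2L)$ to $L/7$. Local channels of range $O(\log^2L)$ carry one across the window, while the other requires range $\Omega(L)$. Third, for bounded data at constant noise, a quasi-local denoiser forces the pixel-averaged CMI at distance $r$ below $\mathrm{polylog}(L)/r$, and this exponent is optimal. The lower bounds and the decay bound assume sufficiently small inverse-polynomial error in total variation and coefficients at most $L$.

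## I. Introduction

Diffusion models generate data by following a noising process backward [2]. The reverse dynamics is usually driven by the score function, which can couple all the pixels of an image. Restricting it to small neighborhoods reduces the cost of learning and helps to explain generalization [3, 4]. It is therefore useful to know when such a restriction is possible.

Hu, Liu, Zhang and Gao [1] approach this question through phases of data distributions, building on the theory of mixed states [5]. Their definition asks for a local reverse process whose marginals stay close to the forward path. Their main theorem supplies one when the CMI decays on a finite Markov length $\xi$. The resulting range is of order $\xi\ln(NK/\varepsilon)$, for $N$ steps, $K$ pixels and error $\varepsilon$. They also propose, heuristically, that small CMI is necessary, and use a CMI peak to locate the phase boundary.

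Later work relates this peak to semantic speciation [6]. Huang, Li and Montanari [7] prove a converse for a particular finite-window unmasking procedure on a class of random-graph models. These results concern the score or its discrete counterpart. Many other dynamics have the same marginals [9], and the definition of phases permits any local one.

In this work we use that freedom to cross CMI peaks. In our first example, correlating the sampler's noise between nearby pixels reduces the required range from $L/2$ to $2$. In the second, two distributions have the same peak, but only one admits a local denoiser. We then show that a weak converse survives: the average CMI must decay as $1/r$. Our second example attains this rate up to logarithms.

The closest earlier construction is due to Gopalakrishnan [8]. He observed that on-site damping with conserved noise has a Gaussian steady state of infinite Markov length. Our Gaussian denoisers build on that mechanism. Here it retraces a prescribed noise path between two Markov distributions, and we prove that isotropic noise cannot replace it. The constant-noise example uses a different mechanism, based on a stationary particle current.

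## II. Diffusion Models and Local Denoisers

Let $\Lambda$ be the $d$-dimensional torus of side $L$, with $K=L^d$ pixels and the $\ell^\infty$ distance. For data $X^*$ and independent white noise $Z$, let $P_\lambda$ be the law of

$$X=\sqrt{1-u}\,X^*+\sqrt u\,Z,\qquad u=\frac1{1+e^{\lambda}}. \tag{1}$$

Denoising increases the log signal-to-noise ratio $\lambda$. Up to rescaling and a change of time, this is the path used in Ref. [1]. For a test function $f$,

$$\frac{d}{d\lambda}\mathbb E_{P_\lambda}f=-\mathbb E_{P_\lambda}\mathcal Ff,\qquad \mathcal F=\frac u2(\Delta-x\cdot\nabla). \tag{2}$$

For a region $A$, let $B$ consist of the other pixels within distance $r$ of $A$, and let $C$ be the rest. We write

$$I_\lambda(A,r)=I(X_A:X_C\mid X_B),\qquad \bar I_\lambda(r)=\frac1K\sum_i I_\lambda(\{i\},r),$$

measured in nats. Both are nonincreasing in $r$.

**Definition.** A *denoiser of range $R\ge1$ and strength $M\ge1$* is a generator

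$$\mathcal Gf=\sum_i\mu_i\partial_if+\frac12\sum_{i,j}D_{ij}\partial_i\partial_jf+M\sum_i(\mathcal K_if-f), \tag{3}$$

depending measurably on $(\lambda,x)$, with the following properties.

- The drift $\mu_i$, the entries $D_{ij}$ and the Markov kernel $\mathcal K_i$ read only pixels within distance $R$ of $i$.
- The drift satisfies $|\mu_i|\le M(1+\max_j|x_j|)$, with the maximum over those pixels.
- The matrix $D$ is positive semidefinite, $|D_{ij}|\le M$, and $D_{ij}=0$ beyond distance $R$.
- The kernel $\mathcal K_i$ changes only pixels within distance $R$ of $i$, and any new values lie in $[-M,M]$.

It *retraces the path on an interval $J$ with error $\varepsilon$* if its forward equation has a weak solution $Q_\lambda$ with $\mathrm{TV}(Q_\lambda,P_\lambda)\le\varepsilon$ for all $\lambda\in J$.

Without the last sum in Eq. (3), this is the Fokker–Planck condition that defines phases in Ref. [1], with the norm condition read as a bound on coefficients. An interval of length $T$ is compressed to unit time by multiplying the generator by $T$. The last sum adds local channels applied at random times. *Quasi-local* means that $R$ and $M$ are polylogarithmic in $L$.

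We call a denoiser *isotropic* if it has no jumps and $D$ is a multiple of the identity. This class contains the continuous-time DDPM, DDIM and flow-matching samplers, with any learned drift.

## III. Theoretical Results

Throughout, $\kappa$ is a sufficiently large constant depending only on $d$, and $L$ is large. Proofs not given here are in the Supplementary Materials (SM).

### A. Exact denoisers for Gaussian data

The score of a noisy Gaussian field generally has infinite range, and truncating it leaves an error [4]. Correlated noise can remove this error.

**Theorem 1.** *Let the data be centered Gaussian with covariance $\Sigma$. Each of the following denoisers has range $R$, has no jumps, and retraces the whole path with error zero.*

*(a) If $\Sigma_{ij}=0$ beyond distance $R$, take*
$$\mu=-\tfrac{1-u}2\,x,\qquad D=(1-u)\Sigma.$$

*(b) If $\Omega=\Sigma^{-1}$ vanishes beyond distance $R$, and $\Omega\succeq\omega I$ with $0<\omega\le1$, take*
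$$\mu=\tfrac u2(I-\Omega/\omega)x,\qquad D=\tfrac u\omega\big[(1-u)I+u\Omega\big]-uI.$$

*Proof.* The covariance $\Sigma_\lambda=(1-u)\Sigma+uI$ satisfies
$$\partial_\lambda\Sigma_\lambda=(1-u)(\Sigma-\Sigma_\lambda)=u(\Sigma_\lambda-I).$$
A linear drift $\mu=Hx$ evolves a Gaussian covariance $\Gamma$ by $H\Gamma+\Gamma H^T+D$. Choice (a) gives the first expression. Choice (b) gives the second, since $\Omega\Sigma_\lambda=(1-u)I+u\Omega$. In both cases $D\succeq0$. ∎

### B. Crossing a divergence between two Markov distributions

Part (a) places no condition on the Markov length. To exploit this, take $d=1$, $L$ divisible by four, and $\delta=1/L$. From independent standard Gaussians $W_i$, form

$$X^*_{2j}=\delta W_{2j},\qquad X^*_{2j+1}=\delta W_{2j+1}+W_{2j+2}-W_{2j}. \tag{4}$$

The faint even pixels explain the odd pixels locally. Once noise obscures them, the odd pixels still sum almost to zero, and this constraint involves the whole ring.

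**Theorem 2.** *The data in Eq. (4) have the following properties.*

1. *Their CMI vanishes for every region and every $r\ge2$. At $\lambda_c=2\ln L$, however, $I_{\lambda_c}(\{i\},r)\ge\ln2$ for every odd $i$ and every $r<L/2$.*
2. *A denoiser of range $2$ and strength $3$, without jumps, retraces the whole path exactly. For some $T=O(\ln(L/\varepsilon))$, the laws $P_{-T}$ and $P_T$ are within $\varepsilon$ of white noise and of the data, respectively.*
3. *No isotropic denoiser with $R<L/2$ and $M\le L$ retraces $[\lambda_c-\ln4,\lambda_c-\ln2]$ with error $L^{-\kappa}$.*

Thus the standard noise path itself places these data in the trivial phase of Ref. [1], although the CMI on that path spans the system.

### C. The same CMI peak with and without a local denoiser

The preceding peak occurs at a noise level that vanishes with $L$. We next place a peak at constant noise, with pixels in $\{-1,1\}$.

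Fix $\lambda_1<\lambda_2$, a margin $0<\gamma<(\lambda_2-\lambda_1)/2$, and a compact interval $J_0\supset[\lambda_1-\gamma,\lambda_2+\gamma]$. As in Ref. [1], regions $A$ have diameter at most a fixed constant $k$. Put $m=\lceil\ln^2L\rceil$. We call a quantity *negligible* if it is $O(e^{-cm})$ for some $c>0$, uniformly on $J_0$. Let $\mathsf C(\lambda)>0$ be the mutual information between a uniform sign and its noisy copy under Eq. (1).

**Theorem 3.** *There are two distributions $P,P'$ on $\{-1,1\}^L$ and a pixel $o$ such that the following hold for $\lambda\in J_0$.*

1. *For both, $I_\lambda(A,r)$ is negligible when $r\ge3m$ and $\lambda\notin(\lambda_1-\gamma,\lambda_2+\gamma)$.*
2. *For both, $I_\lambda(\{o\},r)\ge\mathsf C(\lambda)/3$ when $r\le L/7$ and $\lambda\in[\lambda_1+\gamma,\lambda_2-\gamma]$.*
3. *Their values of $I_\lambda(A,r)$ differ negligibly whenever $3m\le r\le L/7$.*
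4. *The path of $P$ is retraced on $J_0$ with negligible error by a denoiser with $R,M=O(\ln^2L)$, consisting only of jumps.*
5. *No denoiser with $R\le L/30$ and $M\le L$ retraces the path of $P'$ on $[\lambda_1+\gamma,\lambda_2-\gamma]$ with error $L^{-\kappa}$.*

In both distributions, a small register encodes a sign that is also stored far away. The register is unreadable below the window, partly readable inside it, and fully readable above it. A denoiser must therefore strengthen a correlation across a distance of order $L$.

The distribution $P$ contains a belt that transports pairs of equal signs in opposite directions. The belt can run without changing its own law. It continually delivers a sign whose partner is already far away, and the denoiser uses that sign to rewrite the register. The distribution $P'$ looks the same near the register, but has no supply of distant partners.

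### D. The optimal converse

The rate at which a local denoiser can create correlations across a surface is limited by its area. This yields a necessary condition, by the boundary-versus-volume entropy argument familiar from interacting particle systems [12]. Theorem 3 shows that its exponent cannot be improved.

**Theorem 4.** *Let the data lie in $[-1,1]^K$, and fix a compact interval $J_0$ of positive length. Suppose a denoiser of range $R$ and strength $M\le L$ retraces the path on $J_0$ with error $L^{-\kappa}$. Then, for every $\lambda\in J_0$ and $1\le r<L/2$,*

$$\bar I_\lambda(r)=O\!\left(\frac{M^2R^{d+1}}r\right), \tag{5}$$

*with a constant depending only on $d$ and $J_0$. In no dimension can the right side be replaced by $\mathrm{poly}(M,R,\ln L)/r^{1+\alpha}$ with $\alpha>0$.*

Although the range can be far smaller than the Markov length, the scale $\xi\ln(K/\varepsilon)$ remains necessary in the worst case at sufficiently small inverse-polynomial error. SM S4 gives a short example.

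## IV. Guidance for Denoiser Design

The covariance of the sampler's noise is a design choice that can matter as much as the receptive field. In Theorem 2, no short-range drift suffices with isotropic noise. With correlated noise, an on-site drift is exact.

A CMI peak should also be interpreted according to the task. Our denoisers reproduce the distribution at each noise level while continually replacing the content of the sample. They are suited to generation and need not reconstruct a particular corrupted image. For generation, Theorem 3 shows that a heat map of small-region CMI over distances $3m\le r\le L/7$ cannot by itself decide whether a local denoiser exists.

## V. Relation to Steady States and Mixed-State Phases

Exact retracing says that each $P_\lambda$ is stationary under $\mathcal G+\mathcal F$. The score-based choice achieves this pixel by pixel. Our examples achieve it through cancellations between different locations.

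Sang et al. [10] instead study circuits in which each gate has its own local inverse. They and Chen [11] note that a finite Markov length is not necessary even for that notion. Theorem 2 concerns the fixed Gaussian noise path, with an exactly Markov distribution at each end.

Gopalakrishnan [8] conjectures that rapidly mixing local jump processes cannot sustain long-range CMI. Our belt transports information over a distance of order $L$. We make no claim that it mixes rapidly, so that conjecture is unaffected.

## VI. Discussions

A divergence of the Markov length need not be a phase boundary under the same-path definition. The sufficiency result of Ref. [1] is not contradicted.

Each example uses a resource. The Gaussian field resolves amplitudes of order $1/L$. The binary distribution already has long-range correlations at the start of $J_0$, which regions of polylogarithmic size can detect. We do not know whether a quasi-local denoiser can start from white noise and cross a divergence at constant noise for bounded data.

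---

# Supplementary Materials

## S1. Two Constraints on Denoisers

Expectations without a subscript are under $P_\lambda$.

**Lemma S1.** *Let the data lie in $[-1,1]^K$, or be centered Gaussian with pixel variances at most $3$. Let $|J|\le1$. Suppose $f_\lambda(x)$ is smooth, and that $f$, $\partial_\lambda f$ and its first two spatial derivatives are bounded by $L^{d+3}(1+|x|^2)$ on $J$. If a denoiser with $M\le L$ retraces $J$ with error $\varepsilon$, then*

$$\left|\int_J\mathbb E[(\mathcal G+\mathcal F)f]\,d\lambda\right|\le L^{\kappa_0}\varepsilon+e^{-L},$$

*where $\kappa_0$ depends only on $d$.*

*Proof.* Fix a smooth cutoff $\chi$ equal to one on $[-1,1]$ and supported in $[-2,2]$, with $0\le\chi\le1$. Put $g=f\prod_i\chi(x_i/L)$. The increments of $\mathbb E_{Q_\lambda}g$ and $\mathbb E_{P_\lambda}g$ across $J$ are, respectively,

$$\int_J\mathbb E_{Q_\lambda}(\partial_\lambda g+\mathcal Gg)\,d\lambda,\qquad\int_J\mathbb E_{P_\lambda}(\partial_\lambda g-\mathcal Fg)\,d\lambda.$$

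The functions $g$, $\partial_\lambda g$ and $\mathcal Gg$ are bounded by a fixed power of $L$. Replacing $Q_\lambda$ by $P_\lambda$ and subtracting therefore bounds the required integral for $g$ by $L^{\kappa_0}\varepsilon$.

Jumps preserve the cube $[-L,L]^K$, so $(\mathcal G+\mathcal F)(f-g)$ vanishes inside it. Outside, this function is bounded by a polynomial in $L$ and $|x|$. The complement of the cube has probability at most $2Ke^{-L^2/8}$. Cauchy–Schwarz bounds the remaining error by $e^{-L}$. ∎

We take $\kappa=\kappa_0+2$.

Now partition $\Lambda$ into sets $S$. Call a pixel *interior* if its radius-$R$ ball lies in its own set. Let $\mathcal G^\partial$ collect the drift and jump terms at non-interior pixels, together with the diffusion entries having a non-interior index.

**Lemma S2.** *Let the data lie in $[-1,1]^K$, and let $\lambda$ range over a fixed compact interval. The function*

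$$f=\ln P_\lambda(x)-\sum_S\ln P_\lambda(x_S)$$

*satisfies the bounds in Lemma S1, and its first two spatial derivatives are $O(1)$. For a constant $c>0$,*

$$\mathbb E[(\mathcal G+\mathcal F)f]\le\mathbb E[\mathcal G^\partial f]-c\sum_S\sum_{i\in S}I(X_i:X_{S^c}\mid X_{S\setminus i}). \tag{S1}$$

*Proof.* Each marginal is a Gaussian mixture with bounded centers. Thus $f$ and $\partial_\lambda f$ are $O(K+|x|^2)$. For $i\in S$, differentiation gives

$$\partial_if=\frac{\sqrt{1-u}}u\Big(\mathbb E[X_i^*\mid X=x]-\mathbb E[X_i^*\mid X_S=x_S]\Big).$$

Second derivatives are $(1-u)/u^2$ times differences of posterior covariances. All these quantities are bounded.

As a function of $x_S$, the function $f$ equals $\ln P_\lambda(x_{S^c}\mid x_S)$ up to a constant. Differentiating the normalization of this conditional density gives, for $i,j\in S$,

$$\mathbb E[\partial_if\mid X_S]=0,\qquad\mathbb E[\partial_i\partial_jf\mid X_S]=-\mathbb E[\partial_if\,\partial_jf\mid X_S].$$

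Interior drifts therefore contribute zero. The principal submatrix of $D$ on the interior of $S$ is positive semidefinite and depends only on $X_S$, so its contribution is nonpositive. The same identities give

$$\mathbb E\mathcal Ff=-\frac u2\sum_i\mathbb E(\partial_if)^2.$$

An interior jump produces $X'_S$ from $X_S$ alone. By Jensen's inequality, its mean change in $f$ is

$$\mathbb E\ln\frac{P_\lambda(X_{S^c}\mid X'_S)}{P_\lambda(X_{S^c}\mid X_S)}\le\ln1=0.$$

Finally, we use the following logarithmic Sobolev inequality [13]. If $q$ is the convolution of a probability measure on $[-1,1]$ with $\mathcal N(0,u)$, then

$$D_{\rm KL}(p\|q)\le c_u\int p\,\big|(\ln(p/q))'\big|^2.$$

Here $c_u$ depends only on $u$ and is bounded on compact subsets of $(0,\infty)$. Take $p$ and $q$ to be the laws of $X_i$ given $X_{\Lambda\setminus i}$ and $X_{S\setminus i}$, respectively. Averaging gives $I(X_i:X_{S^c}\mid X_{S\setminus i})\le c_u\mathbb E(\partial_if)^2$, which proves Eq. (S1). ∎

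## S2. Proof of Theorem 2

### A. Endpoints and exact denoiser

Write Eq. (4) as $X^*=FW$ with $F=\delta I+E$. The matrix $E$ couples nearest neighbors, $E^2=0$, and $\|E\|\le2$. Hence

$$F^{-1}=\delta^{-1}I-\delta^{-2}E.$$

Both $\Sigma=FF^T$ and its inverse have range two. The latter fact gives the Markov property. The entries of $\Sigma$ are at most $3$ in magnitude, so Theorem 1(a) gives the denoiser.

The spectrum of $\Sigma$ lies in $[1/(9L^4),9]$. Moreover,

$$\Sigma_\lambda-I=(1-u)(\Sigma-I),\qquad\Sigma^{-1}\Sigma_\lambda-I=u(\Sigma^{-1}-I).$$

These have norm $O(L^4e^{-T})$ at $\lambda=-T$ and $\lambda=T$, respectively. The Gaussian relative entropy formula and Pinsker's inequality complete part 2.

### B. One bit at every distance

Divide $X$ by $\sqrt{1-u}$, so that the added noise has variance $v=e^{-\lambda}$. Put $n=L/2$ and $w_j=W_{2j}$. The odd pixel $y_j$ equals $w_{j+1}-w_j$ plus independent noise of variance $v+\delta^2$.

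At $\lambda_c$ we have $v=\delta^2$. Given the even pixels, the $w_j$ are then independent with variance $1/2$. The conditional covariance of $y$ is circulant and has eigenvalue $2\delta^2$ on the constant vector. Each diagonal entry of its inverse is at least $1/(2n\delta^2)=L$. Thus, for $A$ the pixel $y_0$,

$$\operatorname{Var}(y_0\mid X_B,X_C)\le1/L.$$

For $r<L/2$, the buffer omits $y_{n/2}$. Reveal all even pixels and all exact differences $w_{j+1}-w_j$ with $j\ne0,n/2$. The buffer is a function of these variables and independent noise.

There remain two arcs of $n/2$ variables $w_j$, each known up to its mean. The two means are conditionally independent, with variance $1/n$ each. Therefore

$$\operatorname{Var}(y_0\mid X_B)\ge2/n=4/L.$$

The Gaussian CMI is half the logarithm of the ratio of these variances. It is at least $\ln2$, proving part 1.

### C. Isotropic denoisers

Let $U$ be translation by $L/2$. It is symmetric and commutes with $\Sigma_\lambda$. Set

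$$G=\Sigma_\lambda^{-1}U,\qquad f=\tfrac12x^TGx.$$

On the interval in part 3, $v\in[2\delta^2,4\delta^2]$. There $\|G\|$ and $\|\partial_\lambda G\|$ are $O(L^2)$, so Lemma S1 applies.

The centered Gaussian variable $\partial_if=(\Sigma_\lambda^{-1}X)_{i+L/2}$ is uncorrelated with every pixel except $i+L/2$. It is therefore independent of those pixels jointly. Consequently $\mathbb E[\mu_i\partial_if]=0$ for every drift of range below $L/2$, including nonlinear drifts. Writing $D=\sigma^2I$, we obtain

$$\mathbb E[(\mathcal G+\mathcal F)f]=\tfrac12(\mathbb E\sigma^2+u)\operatorname{tr}G. \tag{S2}$$

Fourier transformation splits $\Sigma+vI$ into $2\times2$ blocks indexed by $q=0,\dots,n-1$. Their determinants are $v(\omega_q+h)$, where

$$\omega_q=4\sin^2(\pi q/n),\qquad h=(v+\delta^2)^2/v.$$

The trace of an inverse block is the $v$-derivative of its log determinant. Since $U$ acts on block $q$ as $(-1)^q$,

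$$u\operatorname{tr}G=v\left(1-\frac{\delta^4}{v^2}\right)\sum_{q=0}^{n-1}\frac{(-1)^q}{\omega_q+h}.$$

Pair $q$ with $n-q$. The terms after $q=0$ then alternate and decrease in magnitude, so the sum is at least $1/h-2/\omega_1$. We have $h\le25\delta^2/4$ and $\omega_1\ge64\delta^2$, so the sum is at least $1/(8\delta^2)$.

It follows that $u\operatorname{tr}G\ge3/16$. The integral of Eq. (S2) is at least $(3/32)\ln2$, contradicting Lemma S1 when $\varepsilon=L^{-\kappa}$. ∎

## S3. Proof of Theorem 3

### A. Codes with a prescribed threshold

We use wiretap coding [14]. For any fixed $\lambda_*$, there is a randomized encoding of one sign into $m$ signs with two properties:

- For $\lambda\ge\lambda_*+\gamma$, the sign is decodable with negligible error.
- For $\lambda\le\lambda_*-\gamma$, the two output laws are negligibly close in total variation. The output then has negligible mutual information with the sign.

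To construct it, note that $\mathsf C$ is strictly increasing. Choose $\rho,\theta>0$ with

$$\mathsf C(\lambda_*-\gamma)<\rho-\theta<\rho+\theta<\mathsf C(\lambda_*+\gamma).$$

Draw two lists of $H=\lceil e^{\rho m}\rceil$ independent uniform words. Encode a sign by a uniform word from its list. Let $\imath=\ln[p(Y\mid w)/p(Y)]$, for a uniform word $w$ and its noisy copy $Y$. The threshold-decoding and soft-covering bounds [15], averaged over the lists, are

$$\Pr(\text{error})\le\Pr[\imath\le(\rho+\theta)m]+2He^{-(\rho+\theta)m},$$

$$\mathbb E\,\mathrm{TV}(\text{output of one list},p)\le\Pr[\imath>(\rho-\theta)m]+\tfrac12\sqrt{e^{(\rho-\theta)m}/H}.$$

The variable $\imath$ is a sum of $m$ independent, identically distributed terms with mean $\mathsf C(\lambda)$ and finite exponential moments. Apply the first bound at $\lambda_*+\gamma$ and the second at $\lambda_*-\gamma$. Chernoff's inequality makes both negligible, so some fixed pair of lists has both properties. The other noise levels follow because the channels in Eq. (1) are degraded versions of one another.

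Decoding also survives deletion of a constant number of pixels. Replace them by independent $\mathcal N(0,u)$ values. Given the word, the resulting likelihood ratio has bounded second moment on $J_0$. By Cauchy–Schwarz, the error remains negligible.

### B. The two distributions

The *register* encodes a sign $b$ in $2m+1$ pixels. Draw an independent uniform sign $a$ and write it on the pixel $o$. Then encode $a$ with threshold $\lambda_2$, and encode $ab$ with threshold $\lambda_1$.

The *belt* has cells $j=-3n+1,\dots,n$, where now $n=\lfloor L/(12m)\rfloor$. Cell $j$ has a symbol $z_j=(\eta_j,\ell_j)$, consisting of an occupation $\eta_j\in\{0,1\}$ and a sign $\ell_j$. The signs $2\eta_j-1$ and $\ell_j$ are each written on $m$ pixels.

Place the cells in order around the ring, followed by the register. Fill the remaining $L/3+O(m)$ pixels with $+1$. We call each cell, the register, and each filling pixel a *block*. The symbol of the register is $b$.

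To define $P$, draw all occupations and signs $\beta_1,\dots,\beta_{3n}$ independently and uniformly. Give label $\beta_s$ to the $s$-th particle among cells $1,2,\dots,n$, and to the $s$-th hole among cells $0,-1,\dots,-3n+1$. All other labels are $+1$. Set

$$b=\beta_{N+1},\qquad N=\eta_1+\dots+\eta_{n-1}.$$

To define $P'$, use the same construction and then replace every symbol $z_j$ with $j\le0$ by $(0,b)$.

Under both laws, $z_1,\dots,z_{n-1}$ are independent of one another and of $(z_n,b)$. If $\eta_n=1$, then $b=\ell_n$. If $\eta_n=0$, then $b$ is uniform and independent of all positive cells.

The full list of cell symbols determines $b$ except with negligible probability. For $P'$ this is immediate. For $P$ it suffices that the left part contain at least $n$ holes, which fails with probability at most $e^{-n/6}$.

### C. Their conditional mutual information

Whenever $X_A$ and $X_C$ are independent given $(X_B,\zeta)$, the chain rule gives

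$$I_\lambda(A,r)=I(X_A:\zeta\mid X_B)-I(X_A:\zeta\mid X_B,X_C). \tag{S3}$$

For $r\ge3m$, take $\zeta$ to be the symbols of the blocks meeting $A$. These blocks lie in $A\cup B$, so Eq. (S3) applies. All cell symbols, and hence $b$, are decodable without $X_A$. By Fano's inequality, the last term is negligible.

If $A$ misses the register, then $\zeta$ is decodable from $X_B$, and the CMI is negligible for both laws. If $A$ meets the register and $r\le L/7$, then $A\cup B$ avoids the cells $j\le0$. The first term is then identical for $P$ and $P'$. This proves part 3.

For $\lambda\ge\lambda_2+\gamma$, both $a$ and $ab$ are decodable from the register with $A$ deleted. The first term is again negligible. For $\lambda\le\lambda_1-\gamma$, conditioning on the decodable cell symbols bounds it by a negligible quantity plus $I(b:X_{\rm reg})$. This is also negligible, because the code for $ab$ hides its input. This proves part 1.

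For part 2, it suffices to take $r=\lfloor L/7\rfloor$. Apply Eq. (S3) with $A=\{o\}$ and $\zeta=a$. Inside the window, $b$ and $ab$ are decodable without $X_o$, so the last term is negligible.

Let $Y$ be the noisy code for $a$, and put $\Theta=(z_1,\dots,z_n,ab)$. The pixel $X_o$ depends on all other variables only through $a$. On the event $\eta_n=0$, which has probability $1/2$, the sign $a$ is uniform given $\Theta$. On that event, given $\Theta$, the buffer informs us about $a$ only through $Y$. Hence

$$I(X_o:a\mid X_B)\ge I(X_o:a\mid X_B,\Theta)\ge\tfrac12I(X_o:a\mid Y)\ge\tfrac12\big[\mathsf C(\lambda)-I(a:Y)\big].$$

Since $I(a:Y)$ is negligible, part 2 follows.

### D. A local denoiser for $P$

For a cell or register with $m'$ pixels and symbol $z$, let $V_\lambda(y\mid z)$ be its noisy density conditioned on $|y|\le4\sqrt{m'}$. For a filling pixel, condition on $|y|\le\sqrt m$. These truncations change the whole path negligibly.

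Differentiating the Gaussian mixtures shows that $|\partial_\lambda\ln V_\lambda|\le c_1m$ on their fixed supports, uniformly on $J_0$. Put $\nu=2c_1m$. Then

$$V^+_\lambda=V_\lambda+\frac2\nu\,\partial_\lambda V_\lambda$$

is a probability density.

First consider an ideal process that knows the cell symbols. It makes the following moves. Whenever a move changes a cell's symbol, that cell is redrawn from $V_\lambda$.

1. Each pair with $(\eta_j,\eta_{j+1})=(1,0)$ exchanges its symbols at rate $\nu$. If $j=0$, both receive the same fresh uniform label. If $j=n-1$, the register is also redrawn from $V_\lambda(\cdot\mid\ell_n)$, using the new $\ell_n$.
2. A hole in the first cell becomes $(1,+1)$ at rate $\nu/2$.
3. If $\eta_n=1$, the register is redrawn from $V_\lambda^+(\cdot\mid\ell_n)$ at rate $\nu$. With probability $1/2$, the same move replaces $z_n$ by $(0,+1)$.
4. Every block other than the register is redrawn from $V^+_\lambda$ at rate $\nu/2$, with its symbol unchanged.

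The occupations form an open asymmetric exclusion process with a product steady state [16]. Move 3 makes the rate of refreshing constant in reversed time, an idea borrowed from Burke's theorem for queues [17].

We verify the law directly. At each exchange across $(0,1)$, prepend the fresh label to $\beta$ and drop its last entry. This preserves the labeling rule. The value $b=\beta_{N+1}$ changes only when a particle enters cell $n$, and then becomes that particle's label.

Let $\Pi_\lambda$ be the joint density in which $(\eta,\beta)$ is uniform and the blocks are conditionally independent with densities $V_\lambda$. Let $\Pi_\lambda^+$ be the same density with the register factor replaced by $V_\lambda^+$. Write $\eta_-=\eta_{-3n+1}$. At any state, inflow minus outflow is as follows.

- Move 1 contributes $\nu\Pi_\lambda$ for each pair $01$, and $-\nu\Pi_\lambda$ for each pair $10$. At $(0,1)$, the two possible dropped signs cancel the probability $1/2$ of the fresh label. The total is $\nu(\eta_n-\eta_-)\Pi_\lambda$.
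- Move 2 contributes $\nu(\eta_--\tfrac12)\Pi_\lambda$.
- Move 3 contributes $\tfrac\nu2\Pi_\lambda^+-\nu\eta_n\Pi_\lambda$. Its inflow is the same whether the particle stayed or left.

These sum to $\tfrac\nu2(\Pi_\lambda^+-\Pi_\lambda)$, which is the term of $\partial_\lambda\Pi_\lambda$ that differentiates the register factor. Move 4 supplies all the other terms. Thus $\Pi_\lambda$ solves the forward equation. The solution is unique because the rates are bounded.

The actual denoiser makes the same moves, but reads each cell symbol from the signs of its two pixel sums. Couple it to the ideal process. They agree until a clock rings while some cell of the ideal process is misread. At each time the probability of a misread cell is $O(ne^{-cm})$, and the total clock rate is $O(L\nu)$. The probability of disagreement on $J_0$ is therefore negligible.

Each move involves at most $6m+1$ consecutive pixels, has rate $O(m)$, and writes values of size $O(\sqrt m)$. This proves part 4.

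### E. No local denoiser for $P'$

Cut the ring in two places: after cell $\lfloor n/2\rfloor$, and in the filling at distance $\lfloor L/12\rfloor$ from the register. Let $S$ be the arc containing the register. Apply Lemma S2 to the partition $\{S,S^c\}$.

Under $P'$, the cells $1,\dots,n-1$ and the filling pixels are independent blocks, and cancel from $f$. Thus $f$ depends only on cell $n$, the register and the cells $j\le0$. All of these are at distance at least $L/12-O(m)$ from the cuts.

The terms of $\mathcal G^\partial$ act within distance $2R\le L/15$ of the cuts, so $\mathcal G^\partial f=0$. Since $S$ lies within distance $L/7$ of $o$, Eq. (S1) and part 2 give

$$\mathbb E[(\mathcal G+\mathcal F)f]\le-c\,\mathsf C(\lambda)/3$$

throughout the window. Integration over a fixed subinterval contradicts Lemma S1. This proves part 5. ∎

## S4. Proof of Theorem 4

We may take $r$ to be an integer. Cut each coordinate circle into $\lceil L/r\rceil$ intervals of length at most $r$, and use the resulting boxes in Lemma S2. At most $4dRK/r$ pixels are non-interior.

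The derivatives of $f$ are bounded. For each non-interior pixel, the drift and diffusion therefore contribute $O(MR^d)$ in expectation. Its jumps have rate $M$ and change $O(R^d)$ pixels by $O(M)$ in expectation. Hence

$$\mathbb E\mathcal G^\partial f=O(KM^2R^{d+1}/r).$$

Every box lies within distance $r$ of each of its pixels, so the sum in Eq. (S1) is at least $K\bar I_\lambda(r)$. For any $J\subset J_0$ of length $1/(KL)$, Lemmas S1 and S2 give

$$\frac1{|J|}\int_J\bar I_\lambda(r)\,d\lambda=O\!\left(\frac{M^2R^{d+1}}r+\frac1L\right).$$

To remove the time average, note that Eq. (2) gives, for any set $S$,

$$\partial_\lambda H(X_S)=\frac u2\Big(|S|-\mathbb E|\nabla\ln P_\lambda(X_S)|^2\Big).$$

The Fisher information here lies between $0$ and $|S|/u$. A CMI is a signed sum of four entropies, so $|\partial_\lambda\bar I_\lambda(r)|\le2K$. Its variation on $J$ is at most $2/L$. This proves Eq. (5).

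For optimality, place the window of Theorem 3 inside $J_0$, and put independent copies of $P$ on all lines parallel to one axis. Running their denoisers in parallel gives $R,M=O(\ln^2L)$ and negligible error. One pixel in every $L$ has CMI at least $\mathsf C(\lambda)/3$ at $r=\lfloor L/7\rfloor$. Thus $\bar I_\lambda(r)=\Omega(1/r)$ inside the window, which excludes every larger exponent. ∎

**Remark (the worst-case logarithm).** Fix $\xi>0$ and let $\varepsilon=L^{-p}$, with a constant $p>2\kappa_0$. Put $\ell=\lfloor(\xi/2)\ln(1/\varepsilon)\rfloor$. On a ring, let two uniform signs at distance $\ell$ have correlation $e^{-\ell/(2\xi)}$, and let all other pixels be constant.

Their mutual information is at most $e^{-\ell/\xi}$, and every CMI vanishes for $r\ge\ell$. Thus $I_\lambda(A,r)\le e^{-r/\xi}$ along the entire path. For $\lambda\in[0,1]$, Pinsker's inequality shows that the noisy pair has mutual information $\Omega(\sqrt\varepsilon)$.

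Cut the ring midway between the two signs on both sides. If $R\le\ell/5$, then $\mathcal G^\partial f=0$. For $M\le L$, Lemmas S1 and S2 would give $\sqrt\varepsilon=O(L^{\kappa_0}\varepsilon)$, which is false. Every such denoiser that retraces $[0,1]$ with error $\varepsilon$ therefore has range $\Omega(\xi\ln(K/\varepsilon))$.
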